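# The smoothed Robbins–Monro quantile algorithm on dependent streams: optimal rates and limit laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amiri and Thiam (2014) proved almost-sure convergence and asymptotic normality of a smoothed Robbins–Monro quantile estimator for independent data. We show that the same algorithm is consistent for every stationary ergodic sequence with a unique quantile. Suppose further that the density is bounded, and continuous and positive near the quantile. Under explicit conditions on the tuning parameters, which can be met at every polynomial mixing rate, the algorithm attains the best rate available to any estimator over a class of strongly mixing sequences. If the mixing coefficients are summable, it is asymptotically equivalent to the sample quantile. In a class without summability, no estimator is always $\sqrt n$-consistent. The equivalence also holds without mixing when the conditional densities are regular and the partial sums at the quantile obey a maximal bound. This gives limit laws under long memory.

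## 1. Introduction

Quantiles of financial losses, river levels and network traffic often have to be updated as the data arrive. Such data are serially dependent, and often have long memory. For the sample quantile this situation is well understood. It is asymptotically normal under summable strong mixing coefficients (Sun and Lahiri, 2006), and its behavior under long memory follows from Dehling and Taqqu (1989) and Wu (2005). Its exact computation, however, needs storage that grows with the sample.

The procedure of Robbins and Monro (1951) needs constant storage. Tierney (1983) and Holst (1987) combined it with a recursive density estimator, and Holst also considered certain weakly dependent observations. Amiri and Thiam (2014) smoothed the indicator in this procedure. For independent data with a bounded density that is twice continuously differentiable near the quantile, they obtained consistency, an almost-sure rate and asymptotic normality.

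For independent data, Chen et al. (2025) have since given Bahadur representations for an averaged smoothed recursion, and Wei et al. (2025) have treated constant steps. For dependent data, Laruelle and Pagès (2012) prove convergence under averaging conditions, and Li et al. (2026) study bias and inference for averaged quantile recursions. Ruppert (1982) and Berger (1986) transfer limit theorems from the accumulated noise of a recursion to its iterates. In quantile estimation that noise is evaluated at the moving iterate, through a score that becomes discontinuous in the limit. Controlling it is the main difficulty.

We leave the algorithm of Amiri and Thiam unchanged. Under the assumptions of Section 3, our contributions are:

1. consistency under ergodicity alone;
2. a rate of convergence that is explicit in the strong mixing coefficients, whether or not they are summable;
3. a uniform Bahadur representation, either under summable mixing or under a condition on conditional densities that allows long memory;
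4. a matching lower bound for all estimators, including those that store the whole sample.

To our knowledge, no Robbins–Monro quantile estimator was previously known to be asymptotically normal under summability alone, to be rate optimal without summability, or to have the long-memory limit laws of the sample quantile. The lower bound shows that summability cannot be weakened by any choice of algorithm.

Section 2 recalls the algorithm, Section 3 states the results, and Section 4 gives examples. The proofs are in Section 5, with technical lemmas in the Appendix.

## 2. Presentation of the algorithm

Let $(X_n)_{n\in\mathbb Z}$ be strictly stationary with marginal distribution function $F$, and let $\mathcal F_n=\sigma(X_i,\ i\le n)$. Fix $p\in(0,1)$. We assume throughout that the $p$-quantile $q$ is unique: $F(x)<p$ for $x<q$ and $F(x)>p$ for $x>q$.

Let $K$ be a probability density and $H(z)=\int_{-\infty}^zK$. Given constants $x_0\in\mathbb R$ and $\mu,\nu>0$, and deterministic bandwidths $h_n>0$ and $b_n\ge0$, the algorithm is

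$$
\begin{cases}
x_n=x_{n-1}+(na_n)^{-1}\,[\,p-G_n(x_{n-1})\,],\qquad G_n(x)=H\!\left(\dfrac{x-X_n}{b_n}\right),\\[2mm]
a_n=\max\{\mu,\min\{f_n,\nu\ln(n+1)\}\},\\[1mm]
f_n=\dfrac1n\displaystyle\sum_{i=1}^n\frac1{h_i}K\!\left(\frac{x_{i-1}-X_i}{h_i}\right).
\end{cases}\tag{1}
$$

When $b_n=0$ we put $G_n(x)=\mathbb 1_{\{X_n\le x\}}$, so the unsmoothed procedure is included.

Two monotonicity properties take the place of independence. First, every $G_n$ is nondecreasing. Second, $nf_n$ is nondecreasing, and hence so is $na_n$. The random steps $\gamma_n=(na_n)^{-1}$ therefore satisfy, on every sample path,

$$
\gamma_{n+1}\le\gamma_n\le(\mu n)^{-1},\qquad \sum_n\gamma_n=\infty. \tag{2}
$$

The first property lets us compare the moving iterate with fixed levels. The second lets us remove the random steps by summation by parts.

## 3. Assumptions and main results

Write
$$S_n=\sum_{i=1}^n(\mathbb 1_{\{X_i\le q\}}-p),\qquad S_n^*=\max_{k\le n}|S_k|.$$
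The strong mixing coefficient $\alpha(k)$ is the supremum of $|\mathbb P(B\cap B')-\mathbb P(B)\mathbb P(B')|$ over $B\in\mathcal F_0$ and $B'\in\sigma(X_i,\ i\ge k)$. For a sequence $1=\alpha_0\ge\alpha_1\ge\cdots$ tending to zero, define

$$
A(x)=\int_0^x\alpha_{\lfloor t\rfloor}\,dt,\qquad \ell_n=\min\{k\ge1:n\alpha_k\le k\},\qquad r_n=\sqrt{nA(\ell_n)}. \tag{3}
$$

The function $A$ is concave and $A(x)=o(x)$. The sequence $\ell_n$ is nondecreasing, with $\ell_n\le n$ and $\ell_{2n}\le2\ell_n$. Consequently

$$
r_n/\sqrt n\ \text{ is positive and nondecreasing},\qquad r_{2n}=O(r_n),\qquad r_n=o(n). \tag{4}
$$

The bound $A(\ell)\ge\ell\alpha_{\ell-1}$ and the minimality of $\ell_n$ also give $n\alpha_{\ell_n}\le\ell_n\le2r_n$.

We use the following assumptions.

**(A1)** $K$ is Lipschitz, $\int uK(u)\,du=0$ and $\int u^2K(u)\,du<\infty$.

**(A2)** $F$ has a bounded density $f$ with $f(q)>0$, and $|f(x)-f(y)|\le\omega(|x-y|)$ on a neighborhood of $q$. Here $\omega$ is continuous, concave and strictly increasing, with $\omega(0)=0$.

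**(A3)** $h_n\to0$, and one of the following holds.

- **(M)** $\alpha(k)\le\alpha_k$ for all $k\ge1$, $(h_n)$ is nonincreasing, and $\sum_nA(nh_n)/(nh_n)^2<\infty$. In this case $r_n$ is given by (3).
- **(C)** The sequence is ergodic and $\sum_n(nh_n)^{-2}<\infty$. Given $\mathcal F_{i-1}$, the variable $X_i$ has a density $\varphi_i$ that is bounded by a nonrandom constant and has modulus of continuity at most $\omega$ on a fixed neighborhood of $q$. In this case $r_n$ is any sequence satisfying (4) and $\mathbb ES_n^*=O(r_n)$.

**(A4)** $b_n\to0$ and $\beta_n:=\sum_{i\le n}b_i\,\omega(b_i)=O(r_n)$.

A modulus $\omega$ as in (A2) exists whenever $f$ is continuous near $q$. The stronger form $\beta_n=o(r_n)$ of (A4) always holds if $b_n=O(n^{-1/2})$. For $\omega(t)=ct$, it holds if $b_n=o(n^{-1/4})$.

The first theorem concerns convergence and its rate.

**Theorem 1.** *Let $(x_n)$ and $(a_n)$ be generated by (1), with $b_n\to0$.*

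(a) *If $(X_n)$ is ergodic, then $x_n\to q$ a.s.*

(b) *Under (A1)–(A3), $f_n\to f(q)$ and $a_n\to\max\{\mu,f(q)\}$ a.s.*

(c) *Under (A1)–(A4), if $\mu\le f(q)$, then*
$$
\max_{k\le n}k|x_k-q|=O_{\mathbb P}(r_n)\qquad\text{and}\qquad x_n-q=o\!\left(\frac{r_n\ln^3n}{n}\right)\ \text{a.s.}
$$

The second theorem identifies the asymptotic distribution. Let $\xi_n$ be the sample $p$-quantile of $X_1,\dots,X_n$.

**Theorem 2.** *Assume (A1)–(A4), $\mu\le f(q)$ and $\beta_n=o(r_n)$. In case (M), assume also that $\sum_k\alpha_k<\infty$.*

(a) *We have*
$$
\max_{k\le n}\left|k(x_k-q)+\frac{S_k}{f(q)}\right|=o_{\mathbb P}(r_n)\qquad\text{and}\qquad x_n-\xi_n=o_{\mathbb P}(r_n/n).
$$

(b) *In case (M), let $\sigma^2=\sum_{k\in\mathbb Z}\operatorname{Cov}(\mathbb 1_{\{X_0\le q\}},\mathbb 1_{\{X_k\le q\}})$, and suppose $\sigma>0$. Then $\lfloor nt\rfloor(x_{\lfloor nt\rfloor}-q)/\sqrt n$ converges weakly in $D[0,1]$ to $\sigma B(t)/f(q)$, where $B$ is a standard Brownian motion. In particular,*
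$$
\sqrt n\,(x_n-q)\xrightarrow{\mathcal D}\mathcal N\big(0,\sigma^2/f^2(q)\big).
$$

The third theorem shows that the rate $r_n/n$ in case (M) is the best possible.

**Theorem 3.** *Let $(\alpha_k)$ and $r_n$ be as in (3), with $\alpha_1>0$. Let $T_n=T_n(X_1,\dots,X_n)$ be any estimators, and let $0<\varepsilon_n=o(r_n/n)$. Then there is a stationary sequence with $\alpha(k)\le\alpha_k$ for all $k\ge1$, whose marginal law is a mixture of $\mathcal N(0,1)$ and $\mathcal N(1,1)$, for which $(T_n-q)/\varepsilon_n$ is not bounded in probability. If $\sum_k\alpha_k=\infty$, one may take $\varepsilon_n=n^{-1/2}$.*

The counterexamples of Doukhan et al. (1994) and Bradley (1997) show that mixing conditions for the central limit theorem for sums are sharp. Theorem 3 concerns arbitrary estimators of $q$.

Independent data satisfying (A2) fall under (C), with $\varphi_i=f$ and the condition on $h_n$ used by Amiri and Thiam. They assume $\sum_kk^{\delta-1}b_k^2<\infty$ for all $\delta<1/2$. With their smooth densities this gives $\beta_n=o(n^{1-\delta})$, so Theorem 1(c) with $r_n=n^{1-\delta}$ contains their almost-sure rate.

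Theorem 2(a) with $r_n=\sqrt n$ contains their normal limit for $x_n$ whenever $\sum_{i\le n}b_i^2=o(\sqrt n)$. This excludes borderline choices allowed there, such as $b_n=n^{-1/4}$. For that choice the accumulated smoothing bias is of exact order $\sqrt n$ if $f'(q)\ne0$.

We do not extend their central limit theorem for $f_n$, and confidence intervals for $q$ do not need it. Put $V_n=n^{-2}\sum_{k\le n}k^2(x_k-x_n)^2$, which can be updated with constant storage. Under Theorem 2(b), the continuous mapping theorem gives
$$
\frac{\sqrt n\,(x_n-q)}{\sqrt{V_n}}\xrightarrow{\mathcal D}\frac{B(1)}{\big(\int_0^1(B(t)-tB(1))^2dt\big)^{1/2}}.
$$
If $z$ is the $(1-\tau/2)$-quantile of this law, the interval $x_n\pm z\sqrt{V_n/n}$ has asymptotic level $1-\tau$. This is the self-normalization of Shao (2010), used for averaged stochastic gradients by Lee et al. (2022).

## 4. Examples

### 4.1. Polynomial mixing

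Let $\alpha_k\asymp k^{-a}$ with $a>0$, and assume (A1), (A2), (A4) and $\mu\le f(q)$. Theorems 1 and 3 give the following rates.

| Mixing exponent | Rate attained by (1), and optimal | Admissible $h_n=n^{-s}$ |
|---|---|---|
| $a>1$ | $n^{-1/2}$ | $0<s<1/2$ |
| $a=1$ | $(\ln n/n)^{1/2}$ | $0<s<1/2$ |
| $0<a<1$ | $n^{-a/(1+a)}$ | $0<s<a/(1+a)$ |

The single choice $h_n=1/\ln(n+1)$, $b_n=n^{-1/2}$ is admissible for every $a>0$. The optimal rate is thus attained without knowing $a$. For very slow rates, such as $\alpha_k\asymp1/\ln k$, the bandwidth condition in (M) cannot be met.

### 4.2. Long memory

Let $(Y_n)$ be a standard stationary Gaussian sequence with positive one-step prediction variance and correlations $\rho(k)\sim c_0k^{-D}$, where $c_0>0$ and $0<D<1$. Tune the algorithm as in Theorem 2.

Both $X_n=Y_n$ and $X_n=|Y_n|$ have bounded conditional densities that are uniformly Lipschitz near $q$. The centered indicator at $q$ has Hermite rank $m=1$ and $m=2$, respectively. If $mD<1$, then $\operatorname{Var}S_n=O(n^{2-mD})$. Since $2-mD>1$, a dyadic decomposition gives $\mathbb ES_n^*=O(n^{1-mD/2})$. Hence (C) holds with $r_n=n^{1-mD/2}$.

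By Taqqu (1975), $S_n/r_n$ has the same limit as the normalized sum of its leading Hermite terms. This limit is Gaussian for $m=1$ and of Rosenblatt type for $m=2$. For $X_n=Y_n$, Theorem 2(a) therefore gives
$$
n^{D/2}(x_n-q)\xrightarrow{\mathcal D}\mathcal N\!\left(0,\frac{2c_0}{(1-D)(2-D)}\right).
$$
For $X_n=|Y_n|$ and $D<1/2$, it shows that $n^{D}(x_n-q)$ converges in law to a nonzero multiple of a Rosenblatt variable.

## 5. Proofs

By translation we take $q=0$, except in Section 5.3. The letter $c$ denotes a nonrandom constant that may change between occurrences. Put $\lambda=f(0)$, $v_n=r_n/n$, and

$$
D_i(x)=G_i(x)-\mathbb 1_{\{X_i\le0\}},\qquad W_k(x)=\sum_{i\le k}D_i(x)-k\lambda x .
$$

Then

$$
\sum_{i\le k}\big(G_i(x)-p\big)=S_k+k\lambda x+W_k(x). \tag{5}
$$

We repeatedly use summation by parts:

$$
\sum_{i=m+1}^kw_i(z_i-z_{i-1})=w_kz_k-w_{m+1}z_m+\sum_{i=m+1}^{k-1}(w_i-w_{i+1})z_i. \tag{6}
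$$

For monotone weights, the absolute value of (6) is at most $4\max|w_i|\max|z_i|$. For nonnegative nonincreasing weights, it is at most $2w_{m+1}\max|z_i|$.

### 5.1. Proof of Theorem 1

**Part (a).** Let $y>0$ be a continuity point of $F$. The ergodic theorem and $b_i\to0$ give
$$z_n:=\sum_{i\le n}(G_i(y)-F(y))=o(n)\quad\text{a.s.}$$
Fix $0<\zeta<F(y)-p$, and take $m$ so large that $|z_i|\le\zeta i$ for $i\ge m$. By (2) and (6),
$$
\Big|\sum_{i=m+1}^k\gamma_i(G_i(y)-F(y))\Big|\le\zeta\Big(\sum_{i=m+1}^k\gamma_i+2m\gamma_{m+1}\Big).
$$
If $x_m,\dots,x_{k-1}\ge y$, the monotonicity of the $G_i$ now gives
$$
x_k\le x_m-(F(y)-p-\zeta)\sum_{i=m+1}^k\gamma_i+2\zeta/\mu .
$$
Since $\sum\gamma_i=\infty$, the iterates fall below $y$ infinitely often. An excursion above $y$ that starts at a large time $m$ stays below $y+\gamma_m+2\zeta/\mu$. Letting $\zeta$ and then $y$ decrease to zero along sequences gives $\limsup x_n\le0$ a.s. The lower bound is symmetric.

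**Part (b), case (C).** Put $K_i=K((x_{i-1}-X_i)/h_i)$. The martingale $\sum_i(ih_i)^{-1}(K_i-\mathbb E[K_i|\mathcal F_{i-1}])$ is bounded in $L^2$. By Kronecker's lemma,
$$
f_n-\frac1n\sum_{i\le n}\int K(u)\varphi_i(x_{i-1}-h_iu)\,du\to0\quad\text{a.s.}
$$
By part (a) and the uniform bounds on $\varphi_i$, the integral equals $\varphi_i(0)+o(1)$. The sequence $\varphi_i(0)$ is stationary and ergodic with mean $\lambda$. Hence $f_n\to\lambda$.

**Part (b), case (M).** Strong mixing implies ergodicity, so $x_n\to0$ a.s. Fix $0<\eta\le\min(1,1/\mu)$, and take the functions $g^\pm$ of Lemma 6. Let $n$ be a large power of 2, and set $h=h_{2n}$ and $\ell=\lfloor\eta\mu nh/2\rfloor$. The series condition in (M) forces $nh_n\to\infty$, so $1\le\ell\le n/2$.

For $n<i\le2n$, (2) gives $|x_{i-1}-x_{i-\ell}|\le2\ell/(\mu n)\le\eta h_i$. Therefore

$$
g^-\!\left(\frac{x_{i-\ell}-X_i}{h_i}\right)\le K_i\le g^+\!\left(\frac{x_{i-\ell}-X_i}{h_i}\right). \tag{7}
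$$

For $g=g^\pm$, define
$$
Y_i=\frac1{h_i}g\!\left(\frac{x_{i-\ell}-X_i}{h_i}\right)-\int g(u)f(x_{i-\ell}-h_iu)\,du .
$$
Then $|Y_i|\le\|K\|_\infty/h$. We separate the iterate from the observation by Fourier inversion, a device used for kernel estimators by Bierens (1983):
$$
Y_i=\frac1{h_i}\int\hat g(t)\,e^{\mathrm itx_{i-\ell}/h_i}\big(e^{-\mathrm itX_i/h_i}-\mathbb Ee^{-\mathrm itX_i/h_i}\big)\,dt .
$$
For $0\le k\le\ell$, the variable $x_{i-\ell}$ is $\mathcal F_{i-k}$-measurable. Lemma 4(a) thus gives $\mathbb E|\mathbb E[Y_i|\mathcal F_{i-k}]|\le c\alpha_k/h$, with $c$ depending on $\eta$. In particular $|\mathbb EY_{i-k}Y_i|\le c\alpha_k/h^2$ when $i-k>n$. By Lemma 5,
$$
\max_{n<k\le2n}\Big|\sum_{i=n+1}^kY_i\Big|\le\tfrac12\eta\mu\|K\|_\infty\,n+U+V .
$$
Since $\alpha_\ell\le A(\ell)/\ell$, the last two terms satisfy
$$
\frac{\mathbb EU}n+\frac{\mathbb EV^2}{n^2}\le c\,\frac{A(4nh)}{nh^2}\le c\sum_{2n<k\le4n}\frac{A(kh_k)}{(kh_k)^2}.
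$$
The second inequality holds because $A(x)/x^2$ is nonincreasing and $kh_k\le4nh$ in this range. The bound is summable over powers of 2, so $(U+V)/n\to0$ a.s. along them.

The integral in the definition of $Y_i$ tends to $\lambda\int g$ by dominated convergence. Summing (7) over the dyadic blocks gives, almost surely,
$$
\lambda\!\int\! g^--\eta\mu\|K\|_\infty\le\liminf f_n\le\limsup f_n\le\lambda\!\int\! g^++\eta\mu\|K\|_\infty .
$$
Letting $\eta\to0$ gives $f_n\to\lambda$. In both cases, the limit of $a_n$ follows from its definition.

**Part (c).** We now know that $x_n\to0$ and $n\gamma_n\to1/\lambda$ a.s. Apply Lemma 7(b) with $\epsilon=\lambda/200$, and put $Z_n=1+S_n^*+R_n$. Lemma 7 gives $\mathbb E\sqrt{Z_n}\le c\sqrt{r_n}$.

Fix a sample path. Take $n$ so large that $|x_n|\le\delta$, the bound of Lemma 7(b) holds at $2n$, and
$$\gamma_{n+1}\le\frac{2}{\lambda n},\qquad\lambda\sum_{n<i\le2n}\gamma_i\ge\frac23 .$$
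The last condition holds eventually because $\ln2>2/3$.

Put $e=|x_n|$ and $y=3e/5$. Suppose that $n\le m<k\le2n$ and $x_m,\dots,x_{k-1}\ge y$. Monotonicity, (5) and (6) give

$$
x_k\le x_m-\lambda y\sum_{i=m+1}^k\gamma_i+N,\qquad N:=2\gamma_{n+1}(Z_{2n}+2n\epsilon y)\le\frac{4Z_{2n}}{\lambda n}+\frac e{40}. \tag{8}
$$

If $x_n,\dots,x_{2n-1}\ge y$, then (8) gives $x_{2n}\le e-2y/3+N=y+N$. Otherwise, start just after the last visit below $y$ before time $2n$. This gives $x_{2n}\le y+\gamma_{n+1}+N$. The same two cases show that $x_k\le e+\gamma_{n+1}+N$ for $n\le k\le2n$.

The argument applies equally to $-x_k$. Since $3/5+1/40=5/8$, we obtain

$$
2n|x_{2n}|\le\tfrac54\,n|x_n|+cZ_{2n},\qquad \max_{n\le k\le2n}k|x_k|\le4n|x_n|+cZ_{2n}.
$$

Iterating over powers of 2 yields a finite random variable $\Xi$ such that, for all $j$,

$$
\max_{k\le2^j}k|x_k|\le\Xi\,(5/4)^j+c\,\Gamma_j,\qquad\Gamma_j=\sum_{i=0}^j(5/4)^{j-i}Z_{2^i}.
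$$

Because $5/4<\sqrt2$, (4) shows that the first term is $o(r_{2^j})$ and that
$$
\mathbb E\sqrt{\Gamma_j}\le c\sqrt{r_{2^j}}\sum_{i=0}^j\Big(\frac5{4\sqrt2}\Big)^{(j-i)/2}\le c\sqrt{r_{2^j}} .
$$
Markov's inequality gives $\Gamma_j=O_{\mathbb P}(r_{2^j})$. With the Borel–Cantelli lemma it also gives $\Gamma_j=o(j^3r_{2^j})$ a.s. Both assertions follow, since $r_{2n}=O(r_n)$. ∎

### 5.2. Proof of Theorem 2

Put $E_k=k\lambda x_k+S_k$. Fix $\theta\in(0,1)$, $M>1$ and an integer $J\ge1$. For large $n$, choose integers $\lceil\theta n\rceil=t_0<\dots<t_J=n$ with gaps at most $2n/J$. Let $\Omega_n$ be the event on which
$$
\max_{t_0\le k\le n}|x_k|\le Mv_n,\qquad\max_{k\le n}\sup_{|x|\le Mv_n}|W_k(x)|\le\frac{r_n}{J^2},\qquad\sup_{i\ge t_0}|i\lambda\gamma_i-1|\le\frac1J .
$$
The last two conditions hold with probability tending to one, by Lemma 7(c) and Theorem 1(b). By Theorem 1(c), $\limsup_n\mathbb P(\Omega_n^c)$ therefore tends to zero as $M\to\infty$, uniformly in $J$.

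We work on $\Omega_n$. The constants in the $O$-terms below depend only on $\theta$, $M$ and $\lambda$. Consider a block $(s,t]=(t_{j-1},t_j]$, and put
$$
\Delta_j=J^{-1}+r_n^{-1}\max_{s<k\le t}|S_k-S_s|.
$$
For $s<k\le t$ and $|x|\le Mv_n$, (5) gives
$$
\sum_{i=s+1}^k(G_i(x)-p)=S_k-S_s+(k-s)\lambda x+O(r_n/J^2)=O(r_n\Delta_j).
$$
For $s<i\le k$, the weights $k\lambda\gamma_i-1$ are monotone in $i$ and are $O(1/J)$. Hence, by (6),

$$
k\lambda\sum_{i=s+1}^k\gamma_i(G_i(x)-p)=S_k-S_s+(k-s)\lambda x+O(r_n\Delta_j/J). \tag{9}
$$

Let $x^-$ and $x^+$ be the minimum and maximum of $x_s,\dots,x_t$. By (1) and monotonicity, $-k\lambda(x_k-x_s)$ lies between the values of the left side of (9) at $x^-$ and at $x^+$.

We use this comparison twice. First, both values are $O(r_n\Delta_j)$, so $x^+-x^-=O(v_n\Delta_j)$. It follows that replacing $x^\pm$ by $x_s$ on the right side of (9) costs only $O(r_n\Delta_j/J)$. A second use of the comparison then gives
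$$
-k\lambda(x_k-x_s)=S_k-S_s+(k-s)\lambda x_s+O(r_n\Delta_j/J).
$$
This says that $E_k-E_s=O(r_n\Delta_j/J)$. Summing over the blocks, we find that on $\Omega_n$

$$
\frac1{r_n}\max_{k\le n}|E_k|\le\frac1{r_n}\max_{k\le t_0}|E_k|+\frac{c(\theta,M)}J\sum_{j=1}^J\Delta_j .
$$

Stationarity, Lemma 7(a) and (4) give $\mathbb E\Delta_j\le cJ^{-1/2}$. By Theorem 1(c) and Lemma 7(a), the family $r_m^{-1}\max_{k\le m}|E_k|$, $m\ge1$, is tight. Moreover $r_{t_0}/r_n\le\sqrt{t_0/n}$. Letting $n\to\infty$, $J\to\infty$, $M\to\infty$ and $\theta\to0$, in this order, proves the first assertion of (a).

For the second assertion, apply Lemma 7(c) with all $b_i=0$. For every $M$,
$$\sum_{i\le n}(\mathbb 1_{\{X_i\le x\}}-p)=S_n+n\lambda x+o_{\mathbb P}(r_n)\quad\text{uniformly for }|x|\le Mv_n.$$
Fix $\zeta>0$ and recall that $S_n=O_{\mathbb P}(r_n)$. With probability tending to one, the left side changes sign between the points $(-S_n\pm\zeta r_n)/(n\lambda)$. Thus $n\lambda\xi_n=-S_n+o_{\mathbb P}(r_n)$, which completes (a).

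In the setting of (b) we have $r_n\asymp\sqrt n$, so (b) follows from (a) and Lemma 4(b). ∎

### 5.3. Proof of Theorem 3

We combine Le Cam's two-point method with Baire's theorem, in a discrete version of the classical infinite-server queue.

*Construction.* Put $m_k=(\alpha_k-\alpha_{k+1})/k$ for $k\ge1$. Give $\Theta=[1/2,1]^{\mathbb N}$ the product topology, which makes it compact and metrizable.

For $g\in\Theta$, attach independent Poisson variables to the finite intervals of $\mathbb Z$, with mean $m_kg_k$ for an interval of $k$ points. Call an interval *active* if its variable is positive. With independent standard normal variables $N_t$, independent also of the Poisson variables, set
$$
X_t=N_t+\mathbb 1_{\{t\text{ belongs to an active interval}\}} .
$$

This sequence is stationary. If we ignore the intervals that start at or before $0$, we obtain a modification of $(X_t)_{t\ge k}$ that is independent of $\mathcal F_0$. The modification differs from the original only if an active interval contains both $0$ and $k$. Hence
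$$\alpha(k)\le\sum_{j>k}(j-k)m_j\le\alpha_k.$$

The marginal law is $e^{-\theta}\mathcal N(0,1)+(1-e^{-\theta})\mathcal N(1,1)$, where
$$\theta=\theta(g)=\sum_kkm_kg_k\in[\alpha_1/2,\alpha_1].$$
By implicit differentiation, its quantile $q(g)$ is a smooth function of $\theta$, with derivative bounded below by a positive constant on this range. In particular, $q(g)$ is continuous on $\Theta$.

*Distance between models.* Let $d_n(g,g')$ be the total variation distance between the two laws of $(X_1,\dots,X_n)$. Two families of independent Poisson variables with means $(u_j)$ and $(u'_j)$ have Hellinger affinity $\exp\big(-\frac12\sum(\sqrt{u_j}-\sqrt{u_j'})^2\big)$. Their squared total variation distance is therefore at most $\sum(\sqrt{u_j}-\sqrt{u_j'})^2$. Only $n+k-1$ intervals of $k$ points meet $\{1,\dots,n\}$, so

$$
d_n(g,g')^2\le\sum_k(n+k)\,m_k\,(g_k-g'_k)^2. \tag{10}
$$

*Contradiction.* Suppose that $(T_n-q(g))/\varepsilon_n$ is bounded in probability for every $g$. Then $\Theta$ is the union, over integers $M$, of the sets
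$$
\Theta_M=\{g:\ \mathbb P_g(|T_n-q(g)|\le M\varepsilon_n)\ge3/4\text{ for all }n\}.
$$
These sets are closed, by (10) and the continuity of $q(g)$. By Baire's theorem, some $\Theta_M$ has an interior point $g$. Moving this point slightly toward the constant sequence $3/4$, we may assume that $\sup_kg_k\le1-2\eta$ for some $\eta\in(0,1/5)$.

Define
$$g_k^{(n)}=g_k+\eta\min(k,\ell_n)/r_n.$$
Since $\ell_n\le2r_n$, we have $g^{(n)}\in\Theta$. Also $g^{(n)}\to g$ coordinatewise, so $g^{(n)}\in\Theta_M$ for large $n$. Put
$$
A_n'=\sum_kkm_k\min(k,\ell_n)=\sum_{k=1}^{\ell_n}\alpha_k .
$$
Then $A'_n\le A(\ell_n)\le(1+1/\alpha_1)A'_n$. By (10),
$$
d_n(g,g^{(n)})^2\le\eta^2\,\frac{nA_n'+\alpha_1\ell_n^2}{r_n^2}\le5\eta^2<\frac14 .
$$
Under $\mathbb P_g$, the event $\{|T_n-q(g)|\le M\varepsilon_n\}$ has probability at least $3/4$, and the event $\{|T_n-q(g^{(n)})|\le M\varepsilon_n\}$ has probability greater than $1/4$. They intersect, so $|q(g^{(n)})-q(g)|\le2M\varepsilon_n$.

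On the other hand, $\theta(g^{(n)})-\theta(g)=\eta A_n'/r_n\ge c\,r_n/n$ with $c>0$. This contradicts $\varepsilon_n=o(r_n/n)$.

Finally, if $\sum\alpha_k=\infty$, then $\ell_n\to\infty$ and $r_n/\sqrt n\to\infty$, so $\varepsilon_n=n^{-1/2}$ is allowed. ∎

## Appendix

We first recall two results on strong mixing. Part (a) is a form of the covariance inequality of Ibragimov (1962). Part (b) is the bounded case of the theorem of Doukhan et al. (1994).

**Lemma 4.** *Let $\psi$ be a bounded measurable real function.*

(a) *For $k\ge1$, $\ \mathbb E\big|\mathbb E[\psi(X_i)|\mathcal F_{i-k}]-\mathbb E\psi(X_i)\big|\le4\|\psi\|_\infty\,\alpha(k)$.*

(b) *If $\sum\alpha(k)<\infty$, then $\sigma_\psi^2=\sum_{k\in\mathbb Z}\operatorname{Cov}(\psi(X_0),\psi(X_k))$ converges absolutely. If also $\sigma_\psi>0$, then $n^{-1/2}\sum_{i\le nt}(\psi(X_i)-\mathbb E\psi(X_i))$ converges weakly in $D[0,1]$ to $\sigma_\psi B(t)$.*

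The next lemma is a standard blocking argument; compare Rio (2017).

**Lemma 5.** *Let $Y_i$, indexed by $n$ consecutive integers, be $\mathcal F_i$-measurable with $|Y_i|\le L$, and let $\ell\ge1$ be an integer. Then the largest absolute partial sum of the $Y_i$ is at most $L\ell+U+V$, where $U,V\ge0$ and*
$$
\mathbb EU\le\sum_i\mathbb E\big|\mathbb E[Y_i|\mathcal F_{i-\ell}]\big|,\qquad\mathbb EV^2\le16\sum_{0\le j-i<\ell}|\mathbb EY_iY_j| .
$$

*Proof.* Number the variables from 1. Let $B_j$ be the sum over the $j$th complete block of $\ell$ indices, and let $B_j'=\mathbb E[B_j|\mathcal F_{(j-2)\ell}]$. An incomplete block contributes at most $L\ell$. Take $U=\sum_j|B'_j|$.

The variables $B_j-B_j'$ form one martingale difference sequence for odd $j$ and another for even $j$. Let $V$ be the sum of the two maximal absolute partial sums. Doob's inequality gives $\mathbb EV^2\le8\sum_j\mathbb EB_j^2$, and expanding the squares completes the proof. ∎

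**Lemma 6.** *Assume (A1). For $0<\eta\le1$ there are integrable functions $g^\pm$, with values in $[0,\|K\|_\infty]$, such that*
$$g^-(u)\le K(u+v)\le g^+(u)\qquad(u\in\mathbb R,\ |v|\le\eta).$$
*Each has the form $g(u)=\int e^{\mathrm itu}\hat g(t)\,dt$ with $\hat g\in L^1$, and $\int g^\pm\to1$ as $\eta\to0$.*

*Proof.* Let $\kappa_j=\sup_{[j,j+1]}K$. A Lipschitz density is bounded and satisfies $\kappa_j^2\le c\int_j^{j+1}K$. Hence $\sum(1+j^2)\kappa_j^2<\infty$, and $\sum\kappa_j<\infty$ by the Cauchy–Schwarz inequality.

Put $\Lambda(u)=(1-|u|)^+$ and
$$g^\pm(u)=\sum_jc_j^\pm\Lambda(u/\eta-j),$$
where $c_j^+$ and $c_j^-$ are the supremum and infimum of $K$ on $[(j-2)\eta,(j+2)\eta]$. The integer translates of $\Lambda$ sum to one, which gives the stated inequalities.

The Fourier representation holds because $\Lambda$ has an integrable Fourier transform and $\sum_jc_j^\pm<\infty$. Finally, $g^\pm\to K$ pointwise, under the integrable envelope $\sup_{|v|\le3}K(u+v)$. ∎

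**Lemma 7.** *Assume (A1)–(A4), and use the notation of Section 5.*

(a) *$\mathbb ES_n^*=O(r_n)$.*

(b) *For every $\epsilon>0$ there are $\delta>0$ and random variables $R_n\ge0$ with $\mathbb E\sqrt{R_n}=O(\sqrt{r_n})$ such that, almost surely for all large $n$,*
$$|W_k(x)|\le R_n+\epsilon n|x|\qquad(k\le n,\ |x|\le\delta).$$

(c) *Under the assumptions of Theorem 2, for every $M$,*
$$\max_{k\le n}\sup_{|x|\le Mv_n}|W_k(x)|=o_{\mathbb P}(r_n).$$

*Proof.* Let $d_i(x)=\mathbb ED_i(x)$ in case (M), and $d_i(x)=\mathbb E[D_i(x)|\mathcal F_{i-1}]$ in case (C). Put
$$
P_n(x)=\max_{k\le n}\Big|\sum_{i\le k}(D_i(x)-d_i(x))\Big|.
$$

*Fluctuations.* We claim that

$$
\sup_x\mathbb EP_n(x)=O(r_n), \tag{11}
$$

and that, under the assumptions of Theorem 2,

$$
\mathbb EP_n(y_n)=o(r_n)\quad\text{for every deterministic sequence }y_n\to0. \tag{12}
$$

Since $G_i(x)=\int\mathbb 1_{\{X_i\le x-b_iu\}}K(u)\,du$, we have $|D_i(x)|\le1$ and $\mathbb E|D_i(x)|\le c(|x|+b_i)$.

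In case (C), Doob's inequality gives $\mathbb EP_n(x)^2\le c\sum_{i\le n}\min(1,|x|+b_i)$. This proves (11) and (12), and (a) holds by assumption.

In case (M), Lemma 4(a) gives $|\operatorname{Cov}(D_i(x),D_{i+k}(x))|\le c\min(\alpha_k,|x|+b_i)$. Lemma 5 with $\ell=\ell_n$, together with $n\alpha_{\ell_n}\le\ell_n$, yields
$$
\mathbb EP_n(x)\le c\,\ell_n+c\Big(\sum_{i\le n}\sum_{0\le k<\ell_n}\min(\alpha_k,|x|+b_i)\Big)^{1/2}\le c\,r_n .
$$
The same argument applied to the indicators proves (a). If $\sum\alpha_k<\infty$, then $k\alpha_k\to0$, so $\ell_n=o(\sqrt n)$. Moreover $\sum_k\min(\alpha_k,t)$ is bounded and tends to zero as $t\to0$. This proves (12).

*Drift.* In case (M), set $\varphi_i=f$. In both cases, let $\Phi_i$ be the distribution function of $\varphi_i$. There is $\delta_0>0$ such that
$$
|\Phi_i(x+t)-\Phi_i(x)-t\varphi_i(x)|\le c|t|\,\omega(|t|)\qquad(|x|\le\delta_0,\ t\in\mathbb R).
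$$
For small $|t|$ this follows from the modulus of continuity, and otherwise from the boundedness of $\varphi_i$. Concavity gives $\omega(b|u|)\le(1+|u|)\omega(b)$. Using (A1), we obtain
$$|d_i(x)-x\varphi_i(0)|\le|x|\,\omega(|x|)+c\,b_i\omega(b_i).$$
Therefore

$$
\max_{k\le n}|W_k(x)|\le P_n(x)+n|x|\big(\omega(|x|)+\vartheta_n\big)+c\beta_n\qquad(|x|\le\delta_0), \tag{13}
$$

where $\vartheta_n=n^{-1}\max_{k\le n}\big|\sum_{i\le k}(\varphi_i(0)-\lambda)\big|\to0$ a.s.

*Interpolation.* The function $W_k(x)+k\lambda x$ is nondecreasing in $x$. Thus, for $y\le x\le y'$ and $k\le n$,

$$
|W_k(x)|\le\max\{|W_k(y)|,|W_k(y')|\}+n\lambda(y'-y). \tag{14}
$$

For (c), (12) and (13) give $\max_{k\le n}|W_k(uv_n)|=o_{\mathbb P}(r_n)$ for each fixed $u$. Applying (14) on arbitrarily fine finite grids of $u\in[-M,M]$ proves the assertion.

For (b), choose $0<\delta\le\delta_0$ with $\omega(\delta)\le\epsilon/8$, and $\varrho\in(1,3/2]$ with $\lambda(\varrho-1)\le\epsilon/4$. For the finitely many $n$ with $v_n>\delta$, set $R_n=0$. Otherwise, let $\mathcal G_n$ consist of the points $\pm\delta\varrho^{-l}$, $l\ge0$, whose absolute value is at least $v_n$, and put
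$$
Q_n=\max_{y\in\mathcal G_n}\big(P_n(y)-\epsilon n|y|/4\big)^+ .
$$
For $z\ge0$ and $t>0$ we have $\sqrt{(z-t)^+}\le z/\sqrt t$. By (11) and a geometric series,
$$
\mathbb E\sqrt{Q_n}\le c\sum_{y\in\mathcal G_n}\frac{r_n}{\sqrt{n|y|}}\le c\sqrt{r_n}.
$$

Once $\vartheta_n\le\epsilon/8$, (13) gives $|W_k(y)|\le Q_n+c\beta_n+\epsilon n|y|/2$ on $\mathcal G_n$. Between consecutive grid points of the same sign, (14) then gives
$$|W_k(x)|\le Q_n+c\beta_n+\epsilon n|x|.$$
The two innermost grid points have absolute value less than $\varrho v_n$. Between them, (14) gives $|W_k(x)|\le Q_n+c\beta_n+cr_n$. By (A4), we may take $R_n=Q_n+cr_n$. ∎
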